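# The Capacity of Ideal Multi-Layer Resistive Memories to Within a Constant Number of Bits per Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sneak paths make many states of a resistive crossbar memory indistinguishable. For an ideal selector-free device with wire layers of sizes $n_0,\dots,n_\ell$, the number of distinguishable states is known as a nested sum, but its growth has been determined only for fixed $\ell$ and special shapes. For square devices only the leading term of the capacity is known. We give a formula, defined by an explicit convex function of $\ell+1$ variables, that differs from the capacity by at most $C\sum_i n_i^{-1/2}$ bits. The constant $C$ is absolute, and the bound holds for every number of layers and all dimensions. The exponent $1/2$ is optimal for this formula. For square devices of growing side, we deduce the capacity per wire uniformly in $\ell$, and the capacity per layer of an infinitely tall stack, each to within $o(1)$ bits.

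**Index Terms**—Resistive memories, sneak paths, constrained coding, asymptotic enumeration, real-rooted polynomials.

## I. Introduction

A resistive crossbar holds a programmable resistance at each crossing of two layers of wires. Each cell needs only two terminals, so crossbars can be stacked, with every interior wire layer serving the cells above and below it.

Without selection devices, the cells cannot be read independently. Current can bypass a high resistance along a chain of low ones, called a sneak path. In the ideal model, where the two resistances are infinite and zero, measurements reveal only which wires are connected to which. The capacity is $\log T(\mathbf n)$, where $T(\mathbf n)$ is the number of connection patterns of a device with wire layers of sizes $\mathbf n=(n_0,\dots,n_\ell)$.

Sotiriadis [1] counted these patterns for one resistive layer and found the leading term of the capacity. The same numbers arise from pattern-avoiding matrices [2] and from graph compositions [3]. Cassuto *et al.* [4] developed codes for sneak-path-free arrays and for arrays with grounded rows, and Kırgeç *et al.* [5] recently gave further codes for the grounded model.

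The closest work is that of Rumsey, Draper, and Kschischang [6], who treated multi-layer devices. They expressed $T(\mathbf n)$ as a nested sum and proved that

$$\log T(\mathbf n)=(1+o(1))\sum_{i=0}^{\ell}n_i\log n_i \tag{1}$$

when $\ell$ is fixed and the dimensions grow in proportion. They also found the asymptotics of $T(n,m,n,\dots,m,n)$ as $m\to\infty$ with $n$ and $\ell$ fixed. These results leave out intermediate aspect ratios and growing numbers of layers. Moreover, as they observe, the leading term is a poor numerical guide. For a $10\times10$ array, (1) suggests 66.4 bits, whereas the capacity is 43.06 bits. The formula proved here gives 43.09.

This paper has three contributions.

1. We define an explicit estimate $\hat T(\mathbf n)$ and prove, for all $\ell\ge1$ and all positive dimensions, that
$$|\log T(\mathbf n)-\log\hat T(\mathbf n)|\le C\sum_{i=0}^{\ell}n_i^{-1/2},$$
with $C$ an absolute constant (Theorem 14). Thus $T/\hat T\to1$ whenever $\ell=o(\sqrt{\min_i n_i})$, whatever the aspect ratios.
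2. We show that the error of $\hat T$ has exactly this order on a family of three-layer devices (Theorem 15).
3. We extend (1) to arbitrary aspect ratios and numbers of layers. For square devices of growing side, we find the capacity per wire for every $\ell$, and the limiting capacity per layer, with vanishing errors (Corollaries 16–18).

The estimate is a Gaussian saddle-point formula, of the kind that Barvinok and Hartigan [7] use to count integer points. Eliminating variables one at a time from a real-rooted generating function is Gurvits' method [8]; see [9], [10] for its use on tables and flows. That method loses a factor polynomial in $n_i$ at each step. Our main task is to evaluate these factors, and to show that an error made in one layer is damped in the following layers.

Section II gives the model and a probabilistic tool. Section III derives a recursion for $T$ and disposes of extreme aspect ratios. Section IV proves the main theorem, and Section V applies it.

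## II. Mathematical Background

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript shows otherwise. "Large" means larger than an absolute constant.

### A. Multi-layer Devices

A device has $n_i\ge1$ wires in layer $i$, for $0\le i\le\ell$, where $\ell\ge1$. A cell joins every two wires in adjacent layers. We set $n_{-1}=n_{\ell+1}=0$.

**Definition 1 (Admissible partition).** A set of wires is *admissible* if it is a single wire, or if the layers it meets form an interval of at least two layers. A partition of the wires is admissible if all its blocks are. The number of admissible partitions is $T(\mathbf n)$.

The admissible sets are exactly the possible connected components of the low-resistance cells. Admissible partitions therefore correspond to the connectedness graphs counted in [6]. We write $T_\ell(n)$ when every $n_i$ equals $n$.

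### B. Sums of Bernoulli Variables

**Definition 2 (Bernoulli sum).** A *Bernoulli sum* is the sum of an integer, finitely many independent Bernoulli variables, and possibly an independent Poisson variable.

Suppose $\sum_k f_kw^k=f_0\prod_j(1+r_jw)$ with $f_0,r_j>0$. For $w>0$, the law proportional to $f_kw^k$ is that of a sum of independent Bernoulli variables with means $r_jw/(1+r_jw)$, as in Harper [11]. Its variance is at most its mean, and its third cumulant is at most its variance in absolute value.

**Lemma 3.** Let $\xi,\xi'$ be independent Bernoulli sums with variances $\sigma^2$ and $V-\sigma^2$, where $V>0$ and $\mathbb E(\xi+\xi')=0$. Put $\mathcal E=\{\xi+\xi'=0\}$ and $\varepsilon=\min(\sigma^2,V-\sigma^2)/V$. Then

$$\mathbb P(\mathcal E)\ge(1+12V)^{-1/2},\qquad \ln\mathbb P(\mathcal E)=-\tfrac12\ln(2\pi V)+O(1/V),$$

$$\mathbb E[\xi\mid\mathcal E]=\mathbb E\xi+O(\varepsilon),\qquad \operatorname{Var}[\xi\mid\mathcal E]=\frac{\sigma^2(V-\sigma^2)}{V}+O(\varepsilon).$$

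*Proof:* See Appendix A. ∎

## III. Counting Distinguishable States

### A. A Layer-by-Layer Recursion

Let $A_{n,k}$ be the number of maps from $n$ wires to $\{*,1,\dots,k\}$ that take each of the values $1,\dots,k$. Put $A_n(w)=\sum_kA_{n,k}w^k$. With $y=e^t$ and $x=\ln(1+y)$, we will approximate $\ln A_n(1/y)$ by

$$\alpha_n(t)=\ln n!+t-(n+1)\ln\ln(1+e^t). \tag{2}$$

Differentiation gives

$$-\alpha_n'=(n+1)g-1,\quad \alpha_n''=(n+1)\beta,\qquad g=\frac{y}{(1+y)x},\quad \beta=\frac{y(y-x)}{(1+y)^2x^2}. \tag{3}$$

The function $g$ decreases from 1 to 0. The function $\beta$ is positive and bounded, with $\beta/y\to1/2$ as $y\to0$ and $\beta=\Omega(x^{-2})$ for $y\ge1$. In particular, $\alpha_n$ is strictly convex and tends to infinity as $t\to\pm\infty$.

**Lemma 4.**

(a) $A_n(w)=\prod_{j=1}^n(1+r_jw)$ with all $r_j\ge1$.

(b) For large $n$ and $x\le30\ln n$, the difference $\ln A_n(e^{-t})-\alpha_n(t)$ and its first two derivatives are $O(n^{-2})$.

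(c) $|\alpha_n'''|\le\alpha_n''$ for all $n$ and $t$.

*Proof:* See Appendix B. ∎

Define polynomials $U_i(z)=\sum_sU_{i,s}z^s$ by $U_0=1$ and

$$U_{i+1}(z)=\sum_{s,j\ge0}U_{i,s}(1+z)^s\frac{z^j}{j!}A_{n_i,s+j}=[y^0]\,A_{n_i}(1/y)\,e^{yz}\,U_i\big(y(1+z)\big). \tag{4}$$

**Lemma 5.** We have $T(\mathbf n)=U_{\ell+1}(0)$. For $i\ge1$, the polynomial $U_i$ has degree $n_{i-1}$ and only negative zeros.

*Proof:* We claim that $U_{i,s}$ counts partitions of layers $0,\dots,i-1$ with $s$ marked blocks. Here an unmarked block must be admissible, and the layers met by a marked block must form an interval ending at $i-1$. A mark means that the block will continue into layer $i$.

When layer $i$ is added, each marked block receives at least one wire, and then either keeps or loses its mark. In addition, $j$ unordered new marked blocks are formed, and the other wires stay isolated. This gives (4), and hence the claim and the formula for $T$. It also shows that $U_{i+1}$ has degree $n_i$, nonnegative coefficients and a positive constant term.

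Call a polynomial *stable* if it has no zero with all variables in the open upper half-plane. Differentiation, specialization of a variable to a real value, and limits of bounded degree take stable polynomials to stable or zero polynomials [12, Sec. 2]. Suppose $U_i(z)=U_i(0)\prod_{j=1}^d(1+r_jz)$ with $r_j>0$. By Lemma 4(a),

$$A_{n_i}(w)\,(w+z/M)^M\prod_{j=1}^d\big(w+r_j(1+z)\big)$$

is stable for each positive integer $M$. Its coefficient of $w^{M+d}$ has degree at most $n_i$ in $z$, and tends to $U_{i+1}(z)/U_i(0)$ as $M\to\infty$. Thus $U_{i+1}$ is stable. Its zeros are therefore real, and so negative. ∎

### B. Layers with Extreme Aspect Ratios

**Definition 6 (Balanced device).** Put

$$m_i=n_{i-1}+n_{i+1}+1,\qquad \bar n_i=\min\big(n_i,\lceil3m_i\ln m_i\rceil\big).$$

Layer $i$ is *oversized* if $\bar n_i<n_i$. A device is *balanced* if no layer is oversized.

If layer $i$ is oversized and $j=i\pm1$, then $n_j<m_i\le\bar n_i$. So layer $j$ is not oversized, either before or after $n_i$ is reduced to $\bar n_i$. It follows that $\bar{\mathbf n}$ is balanced.

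**Lemma 7.** Fix all dimensions except $n_i$, and write $m=m_i$. There is $Q>0$ such that $|\ln T(\mathbf n)-\ln(Qm^{n_i})|\le1/m$ whenever $n_i\ge3m\ln m$.

*Proof:* Delete layer $i$ from an admissible partition, discard empty blocks, and flag the remaining blocks that met layer $i$. Call the result a skeleton, and let $Q_k$ count the skeletons with $k$ flags. Each flagged block contains a *neighbor*, meaning a wire in layer $i\pm1$. Hence

$$T(\mathbf n)=\sum_{k=0}^{m-1}Q_kA_{n_i,k}.$$

If $k<m-1$, one of the following operations produces a skeleton with $k+1$ flags.

- If an unflagged block contains a neighbor, flag it.
- If a flagged block contains two neighbors in the same layer, split one of them off as a flagged singleton.
- If a flagged block contains neighbors on both sides, cut it into its lower and upper parts, and flag both.

The original is recovered by removing one flag or merging two flagged blocks. Thus $Q_k\le\binom{k+2}{2}Q_{k+1}\le\binom m2Q_{k+1}$.

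Put $Q=Q_{m-1}$ and $\rho=\binom m2e^{-n_i/m}\le1/(2m)$. We have $A_{n_i,m-1-j}\le(m-j)^{n_i}\le m^{n_i}e^{-jn_i/m}$, and a union bound gives $A_{n_i,m-1}\ge m^{n_i}(1-\rho)$. Therefore

$$1-\rho\le \frac{T(\mathbf n)}{Qm^{n_i}}\le\frac1{1-\rho}.\qquad∎$$

Applying the lemma to each oversized layer in turn gives

$$\ln T(\mathbf n)=\ln T(\bar{\mathbf n})+\sum_i(n_i-\bar n_i)\ln m_i+O\Big(\sum_{i:\ \bar n_i<n_i}1/m_i\Big). \tag{5}$$

Each excess wire thus stores $\log m_i$ bits, which is the rate of the at-most-one-hot patterns of [6].

## IV. Capacity Asymptotics

**Definition 8 (Capacity estimate).** With $\alpha_n$ as in (2), let

$$F(\mathbf t)=\sum_{i=0}^{\ell}\alpha_{\bar n_i}(t_i)+\sum_{0\le j<k\le\ell}e^{t_j+t_{j+1}+\dots+t_k}. \tag{6}$$

This function is strictly convex and has a unique minimizer $\mathbf t^*\in\mathbb R^{\ell+1}$. Define

$$\hat T(\mathbf n)=\frac{e^{F(\mathbf t^*)}}{\sqrt{\det\big(2\pi\nabla^2F(\mathbf t^*)\big)}}\ \prod_{i=0}^{\ell}m_i^{\,n_i-\bar n_i}. \tag{7}$$

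We will compute $T$ and $\hat T$ layer by layer and compare the two computations. Until Theorem 14, the device is assumed to be balanced.

Both computations use the following functions of $a>0$, $b,c\ge0$ and $p=1-q\in[0,1)$:

$$\begin{gathered}V=a+b+c,\qquad W=qa+pb+c,\qquad u=\frac{b+pc}{V},\qquad \gamma=p-u=\frac{pa-qb}{V},\\ R=\min_v\big\{av^2+b(1-v)^2+c(p-v)^2\big\}=\frac{ab+p^2ac+q^2bc}{V}.\end{gathered} \tag{8}$$

The minimum is attained at $v=u$. The ratio $W/V$ will be the rate at which errors are damped. Directly from (8),

$$|\gamma|\le1-W/V,\qquad \max\big\{pqV,\ \min(a,b+c),\ \min(b,a+c),\ c\big\}\le W, \tag{9}$$

$$\tfrac12\min(a,b)\le R\le W,\qquad (\partial_aR,\partial_bR,\partial_cR)=\big(u^2,(1-u)^2,\gamma^2\big). \tag{10}$$

For $R\le W$, average the choices $v=0$ and $v=1$ with weights $p$ and $q$.

### A. The Exact Count

Put $z_{\ell+1}=0$. For $i=\ell,\dots,0$ in turn, let $y_i>0$ minimize

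$$A_{n_i}(1/y)\,e^{yz_{i+1}}\,U_i\big(y(1+z_{i+1})\big),$$

and set $z_i=y_i(1+z_{i+1})$. The minimum exists, since $n_i\ge1$ and either $z_{i+1}>0$ or $U_i$ is nonconstant. Write $t_i=\ln y_i$ and $x_i=\ln(1+y_i)$. Let $p_i=z_{i+1}/(1+z_{i+1})$ and $b_i=y_iz_{i+1}$, so that $b_i=p_iz_i$ and $y_i=q_iz_i$.

Consider three independent Bernoulli sums:

- $X_i$, with law proportional to $A_{n_i,k}y_i^{-k}$, mean $\kappa_i$ and variance $a_i$;
- $N_i$, Poisson with mean $b_i$;
- $S_i$, with law proportional to $U_{i,s}z_i^s$, mean $s_i$ and variance $c_i\le s_i$.

Note that $-X_i$ is also a Bernoulli sum. Define $V_i,W_i,R_i$ by (8), and let $P_i$ be the probability of $\mathcal E_i=\{X_i=N_i+S_i\}$. By (4),

$$U_{i+1}(z_{i+1})=A_{n_i}(1/y_i)\,e^{b_i}\,U_i(z_i)\,P_i. \tag{11}$$

Minimality of $y_i$, Lemma 4(a) and Lemma 3 give

$$\kappa_i=b_i+s_i,\qquad \frac{n_i}{1+y_i}\le\kappa_i\le n_i,\qquad V_i\le\frac{5n_i}{4},\qquad P_i\ge\frac1{4\sqrt{n_i}}. \tag{12}$$

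**Lemma 9.** For $i<\ell$,

$$s_{i+1}=b_i+p_is_i+O(W_i/V_i),\qquad c_{i+1}=p_iq_is_i+R_i+O(W_i/V_i).$$

*Proof:* Drop the index $i$. By (4), $S_{i+1}$ has the law of $N+\mathrm{Bin}(S,p)$ conditioned on $\mathcal E$. On $\mathcal E$ we have $N+pS=qN+pX$ and $S=X-N$. Hence

$$s_{i+1}=\mathbb E[N+pS\mid\mathcal E],$$

$$c_{i+1}=pq\,\mathbb E[S\mid\mathcal E]+q\operatorname{Var}[N\mid\mathcal E]+p\operatorname{Var}[X\mid\mathcal E]-pq\operatorname{Var}[S\mid\mathcal E].$$

Apply Lemma 3 with $\xi$ equal to each of $-X$, $N$ and $S$. In each case $\varepsilon\le W/V$ by (9). Finally, $qb(a+c)+pa(b+c)-pqc(a+b)=VR$. ∎

**Lemma 10.** If $n_i$ is large, then $x_i\le30\ln n_i$ and $W_i=\Omega(\sqrt{n_i})$.

*Proof:* Write $n=n_i$. We use (12) and Lemma 9 throughout.

Suppose $x_i>30\ln n$. Then $y_i>n^2$. The mean of $X_i$ decreases with $y_i$, so Lemma 4(b) and (3) give $\kappa_i\le n/(30\ln n)$.

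If $i<\ell$, then $y_{i+1}+b_{i+1}=z_{i+1}=b_i/y_i\le1$. Thus

$$\kappa_i\ge s_{i+1}-O(1)\ge n_{i+1}/2-O(1).$$

If $i>0$, then $p_{i-1}\ge1/2$ and $y_{i-1}=b_{i-1}/z_i\le(n+O(1))/n^2\le1$. Thus

$$\kappa_i\ge s_i\ge\kappa_{i-1}/2-O(1)\ge n_{i-1}/4-O(1).$$

Together these give $\kappa_i\ge m_i/6-O(1)$. Balance implies $m_i\ge n/(4\ln n)$, which contradicts the upper bound on $\kappa_i$. This proves the first assertion. With (3) and Lemma 4(b), it shows that

$$a_i=\Omega(n_i/x_i^2)=\Omega(n_i/\ln^2n_i)\qquad\text{if $n_i$ is large and } y_i\ge1. \tag{13}$$

Now suppose $y_i\ge1$. If $p_i\le1/2$, then $W_i\ge a_i/2$, and (13) suffices. Otherwise, since $y_i\ge x_i^2$,

$$W_i\ge q_ia_i+p_i^2y_i/q_i\ge\sqrt{a_iy_i}=\Omega(\sqrt n).$$

Finally suppose $y_i<1$, so that $\kappa_i\ge n/2$. If $b_i\ge\sqrt n$, then $p_i\ge1/2$ and $W_i\ge\sqrt n/2$. Otherwise $s_i\ge n/3$ and $z_i\le2\sqrt n$. It follows that $i\ge1$, that $q_{i-1}\ge1/(3\sqrt n)$, and that $b_{i-1}+p_{i-1}s_{i-1}\ge n/4$. There are two cases.

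- If $p_{i-1}s_{i-1}\ge n/8$, then $c_i\ge\sqrt n/24-O(1)$.
- If $b_{i-1}\ge n/8$, then $n_{i-1}\ge n/8$ and $y_{i-1}=b_{i-1}/z_i\ge1$. By (10) and (13), $c_i\ge\frac12\min(a_{i-1},b_{i-1})-O(1)=\Omega(n/\ln^2n)$.

Since $W_i\ge c_i$, the proof is complete. ∎

### B. The Estimate

Put $\phi_0=\psi_0=0$. For $z\ge0$, define

$$G_{i,z}(t)=\alpha_{n_i}(t)+e^tz+\phi_i\big(e^t(1+z)\big).$$

With $t$ the minimizer of $G_{i,z}$ and $w=e^t(1+z)$, set

$$\phi_{i+1}(z)=G_{i,z}(t),\qquad \psi_{i+1}(z)=\psi_i(w)+\ln\big(2\pi G_{i,z}''(t)\big).$$

We write $Df(z)=zf'(z)$.

**Lemma 11.** These functions are well defined and smooth, and

$$|D^3\phi_i|\le D^2\phi_i\le D\phi_i\le n_{i-1},\qquad |D\psi_i|\le2.$$

With $p=z/(1+z)$, $a=\alpha_{n_i}''(t)$, $b=e^tz$, $s=D\phi_i(w)$ and $c=D^2\phi_i(w)$, we have

$$-\alpha_{n_i}'(t)=b+s,\qquad D\phi_{i+1}(z)=b+ps,\qquad D^2\phi_{i+1}(z)=pqs+R. \tag{14}$$

Moreover, $\phi_{\ell+1}(0)=F(\mathbf t^*)$ and $\psi_{\ell+1}(0)=\ln\det(2\pi\nabla^2F(\mathbf t^*))$.

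*Proof:* We use induction on $i$. The function $G_{i,z}$ has positive second derivative and tends to infinity at both ends. Its minimizer is therefore unique and smooth in $z$, and $G''_{i,z}(t)=V$.

The first identity in (14) says that $G_{i,z}'(t)=0$. Differentiating it gives $Dt=-u$ and $D\ln w=\gamma$. Since $Dp=pq$, the other two identities follow. From $R\le b+p^2c$ and $c\le s$ we obtain $D^2\phi_{i+1}\le D\phi_{i+1}\le b+s\le n_i$.

A further differentiation gives

$$D^3\phi_{i+1}=-\alpha_{n_i}'''(t)u^3+b(1-u)^3+\gamma^3D^3\phi_i(w)+3pq\gamma c+pq(q-p)s.$$

By Lemma 4(c), its absolute value is at most

$$au^2+b(1-u)^2+c\big(|\gamma|^3+pq|3\gamma+q-p|\big)+pq(s-c).$$

This is at most $pqs+R$, provided that $|\gamma|^3+pq|3\gamma+q-p|\le\gamma^2+pq$ for $-q\le\gamma\le p$. By symmetry we may take $\gamma\ge0$. The inequality is clear if $3\gamma+q-p\le0$. Otherwise it reads $pq(3\gamma-2p)\le(1-\gamma)\gamma^2$. This holds because $q\le1-\gamma$ and $\gamma^2-p(3\gamma-2p)=(p-\gamma)(2p-\gamma)\ge0$.

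Next,

$$|DV|\le au+b(1-u)+c|\gamma|=\frac{2ab+c(pa+qb)}{V}+c|\gamma|\le2\min(a,b)+2c\le2W.$$

Hence $|D\psi_{i+1}|\le2|\gamma|+2W/V\le2$ by (9).

For the last assertion, take any $\mathbf t$ and put $\zeta_i=\sum_{k\ge i}e^{t_i+\dots+t_k}$, so that $\zeta_i=e^{t_i}(1+\zeta_{i+1})$ and $\zeta_{\ell+1}=0$. By induction, minimizing $F$ over its first $i$ variables leaves

$$\phi_i(\zeta_i)+\sum_{j\ge i}\big(\alpha_{n_j}(t_j)+e^{t_j}\zeta_{j+1}\big).$$

Minimizing over a variable replaces the Hessian by its Schur complement. So $\det\nabla^2F(\mathbf t^*)$ is the product of the successive pivots $G''$. ∎

### C. Comparing the Two Recursions

We return to the points $t_i,z_i$ of Section IV-A. Define the discrepancies

$$\delta_i=s_i-D\phi_i(z_i),\qquad \eta_i=c_i-D^2\phi_i(z_i).$$

Let $G_i=G_{i,z_{i+1}}$, and let $t_i+\Delta_i$ be its minimizer.

For a fixed layer $i$, let $\hat a(h),\hat b(h),\hat c(h)$ be the second derivatives of the three terms of $G_i$ at $t_i+h$. Form $\hat V,\hat W,\hat R$ from them by (8), with $p=p_i$. Put $\hat s(h)=-\alpha_{n_i}'(t_i+h)-\hat b(h)$.

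By Lemmas 4(c) and 11, each of $\hat a,\hat b,\hat c$ bounds the absolute value of its own derivative. The same then holds for $\hat V$, for $\hat W$ and, by (10), for $\hat R$. Each of these six functions therefore changes by a factor of at most $e^{|h|}$ between $0$ and $h$. For large $n_i$, Lemmas 4(b) and 10 give

$$\begin{gathered}\hat a(0)=a_i+O(n_i^{-2}),\quad \hat b(0)=b_i,\quad \hat c(0)=c_i-\eta_i,\quad \hat s(0)=s_i+O(n_i^{-2}),\\ \int_0^{\Delta_i}\hat V(h)\,dh=-G_i'(t_i)=\delta_i+O(n_i^{-2}).\end{gathered} \tag{15}$$

The next lemma is the source of the uniformity in $\ell$.

**Lemma 12.** For $0\le i\le\ell$, we have $|\delta_i|+|\eta_i|=O(1)$.

*Proof:* Put $\Lambda_i=3|\delta_i|+|\eta_i|$, so that $\Lambda_0=0$. The numbers $s_{i+1}$, $c_{i+1}$, $D\phi_{i+1}$ and $D^2\phi_{i+1}$ lie in $[0,n_i]$, so $\Lambda_{i+1}\le4n_i$. It therefore suffices to show that $\Lambda_{i+1}\le\max(\Lambda_i,O(1))$ when $i<\ell$ and $n_i$ is large.

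Drop the index $i$. Note that $n^{-2}=O(W/V)$ by (12) and Lemma 10. By (14), $D\phi_{i+1}(z_{i+1})$ and $D^2\phi_{i+1}(z_{i+1})$ are the values at $h=\Delta$ of $\hat b+p\hat s$ and $pq\hat s+\hat R$. By (9) and (10),

$$|(\hat b+p\hat s)'|=|q\hat b-p\hat a|\le\hat V-\hat W,\qquad |(pq\hat s+\hat R)'|\le pq\hat V+\hat R\le2\hat W.$$

Define

$$\Gamma=\Big|\int_0^\Delta\hat W(h)\,dh\Big|,\qquad \Gamma'=\Big|\int_0^\eta\frac{W-v}{V-v}\,dv\Big|.$$

Since $\partial_cR=\gamma^2\le|\gamma|$, (9) gives $|R(a,b,c)-R(a,b,c-\eta)|\le|\eta|-\Gamma'$. Combining these bounds with (15) and Lemma 9, we get

$$|\delta_{i+1}|\le|\delta|-\Gamma+O(W/V),\qquad |\eta_{i+1}|\le|\eta|-\Gamma'+2\Gamma+O(W/V).$$

Hence, for an absolute constant $C_0$,

$$\Lambda_{i+1}\le\Lambda_i-\Gamma-\Gamma'+C_0W/V.$$

Let $K=4C_0$. Take $n$ so large that $W\ge2K+2$ and the error terms in (15) are at most 1. There are three cases.

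- Suppose $|\eta|\ge K$. The integrand of $\Gamma'$ is at least $W/(2V)$ for $|v|\le K$. Thus $\Gamma'\ge C_0W/V$, and $\Lambda_{i+1}\le\Lambda_i$.
- Suppose $|\eta|<K$ and $|\delta|\ge K+1$. Then $\hat W(0)\ge W/2$ and $\hat V(0)+K\le2V$. By (15), $\hat V(0)(e^{|\Delta|}-1)\ge K$. So
$$\Gamma\ge\hat W(0)\big(1-e^{-|\Delta|}\big)\ge\frac{\hat W(0)K}{\hat V(0)+K}\ge\frac{C_0W}{V},$$
and again $\Lambda_{i+1}\le\Lambda_i$.
- Otherwise $\Lambda_i\le4K+3$, and so $\Lambda_{i+1}\le4K+3+C_0$. ∎

For large $n_i$, (15) and Lemma 12 give $\hat V(0)=V_i+O(1)$ and $\hat V(0)(1-e^{-|\Delta_i|})=O(1)$. Since $V_i\ge W_i=\Omega(\sqrt{n_i})$ and $|\hat s'|\le\hat V$, we conclude that

$$G_i'(t_i)=O(1),\quad \Delta_i=O(1/V_i),\quad \hat V(\Delta_i)=V_i+O(1),\quad \hat s(\Delta_i)=s_i+O(1). \tag{16}$$

For layers with few wires, a cruder statement is enough.

**Lemma 13.** If $n_i\le M$, then $y_i$, $\Delta_i$ and $\ln G_i''(t_i+\Delta_i)$ are all $O_M(1)$.

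*Proof:* See Appendix C. ∎

We can now prove the main result.

**Theorem 14.** There is an absolute constant $C$ such that, for every $\ell\ge1$ and all positive integers $n_0,\dots,n_\ell$,

$$\big|\log T(\mathbf n)-\log\hat T(\mathbf n)\big|\le C\sum_{i=0}^{\ell}\frac1{\sqrt{n_i}}.$$

*Proof:* First let the device be balanced. Put $E_i=\ln U_i(z_i)-\phi_i(z_i)+\frac12\psi_i(z_i)$. Then $E_0=0$, and $E_{\ell+1}=\ln T-\ln\hat T$ by Lemmas 5 and 11. By (11),

$$\begin{aligned}E_{i+1}-E_i={}&\big[\ln A_{n_i}(1/y_i)-\alpha_{n_i}(t_i)\big]+\big[G_i(t_i)-G_i(t_i+\Delta_i)\big]\\&+\tfrac12\big[\psi_i(z_ie^{\Delta_i})-\psi_i(z_i)\big]+\big[\ln P_i+\tfrac12\ln\big(2\pi G_i''(t_i+\Delta_i)\big)\big].\end{aligned} \tag{17}$$

Suppose $n_i$ is large. The first bracket is $O(n_i^{-2})$ by Lemmas 4(b) and 10. The second lies between 0 and $|G_i'(t_i)\Delta_i|$ by convexity. The third is at most $2|\Delta_i|$ in absolute value by Lemma 11. By (16) and Lemma 3, the last three brackets are therefore $O(1/V_i)=O(n_i^{-1/2})$.

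Suppose instead that $n_i$ is bounded. As a function of $y_i$, the first bracket is continuous and tends to 0 as $y_i\to0$, so it is $O(1)$ by Lemma 13. The second is at most $\Delta_i^2e^{|\Delta_i|}G_i''(t_i+\Delta_i)$. By Lemma 13 and (12), the last three brackets are thus $O(1)$ as well. Summing (17) proves the theorem for balanced devices.

For a general device, apply this result to $\bar{\mathbf n}$ and use (5) and (7). An oversized layer $i$ has an adjacent layer $j$ with $n_j<m_i\le\bar n_i$. Its error terms $\bar n_i^{-1/2}$ and $1/m_i$ are at most $n_j^{-1/2}$, and each $j$ serves at most two such layers. ∎

Omitting $\psi_i$ from this argument and using (12) shows that, for balanced devices,

$$\ln T(\mathbf n)=F(\mathbf t^*)+\sum_i\ln P_i+O(\ell)=F(\mathbf t^*)+O\Big(\sum_i\ln(2n_i)\Big). \tag{18}$$

As an illustration, consider a single-layer $n\times n$ array. Let $y$ solve $y^2+1=(n+1)g$, and put $a=(n+1)\beta$. Then

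$$T_1(n)=\big(1+O(n^{-1/2})\big)\frac{n!^2\,y^2e^{y^2}}{2\pi\,(\ln(1+y))^{2n+2}\sqrt{a(a+2y^2)}}.$$

For $n=10$ we have $y\approx2.3243$, and the estimate is 43.09 bits. The exact count is $9\,170\,099\,291\,892$ [13, A014235], or 43.06 bits.

The exponent in Theorem 14 cannot be increased.

**Theorem 15.** Let $\mathbf n=(N,n,n,N)$ with $N=\lceil3(n+1)\ln(n+1)\rceil$. Then

$$\ln T(\mathbf n)-\ln\hat T(\mathbf n)=\frac1{16\sqrt n}+O(1/n).$$

*Proof:* See Appendix D. ∎

## V. Information Density per Wire and per Layer

### A. Arbitrary Aspect Ratios

We first remove the restrictions on shape and height from (1).

**Corollary 16.** Put $\nu_i=\min(n_i,\,n_{i-1}+n_{i+1}+1)$. For every device,

$$\ln T(\mathbf n)=\sum_{i=0}^{\ell}n_i\big[\ln\nu_i+O(\ln\ln(\nu_i+2))\big].$$

*Proof:* For a balanced device, evaluating $F$ at $(-1,\dots,-1)$ in (18) gives $\ln T\le\sum_i(n_i\ln n_i+O(n_i))$. In the other direction, (11) and (12) give

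$$\ln T\ge\sum_i\big[\ln A_{n_i}(1/y_i)-\ln(4\sqrt{n_i})\big].$$

Always $A_{n_i}(1/y_i)\ge1$. For large $n_i$, Lemma 10 and monotonicity let us replace $x_i$ by $30\ln n_i$, and Lemma 4(b) then gives $\ln A_{n_i}(1/y_i)\ge n_i\ln n_i-O(n_i\ln\ln n_i)$. Apply these bounds to $\bar{\mathbf n}$ and use (5). The result follows because $\nu_i\le\bar n_i=O(\nu_i\ln(\nu_i+2))$, and $\nu_i=m_i$ in every oversized layer. ∎

### B. Square Devices of Any Height

**Corollary 17.** As $n\to\infty$, uniformly in $\ell\ge1$,

$$\frac{\log T_\ell(n)}{(\ell+1)n}=\log\frac{n}{e\ln\big(1+n^{1/(\ell+1)}\big)}+O\Big(\frac{\ln\ln n}{\ln n}\Big).$$

*Proof:* Square devices are balanced. Put $L=\ell+1$, $\alpha=\alpha_n$ and $\tau=(\ln n)/L$. By (18) and Stirling's formula, it suffices to show that $\min F=L\alpha(\tau)+O(Ln\ln\ln n/\ln n)$.

Let $\kappa=-\alpha'(\tau)\in(0,n)$. For any $\mathbf t$ with coordinate sum $v$, convexity gives

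$$F(\mathbf t)\ge L\alpha(\tau)-\kappa(v-\ln n)+e^v\ge L\alpha(\tau).$$

For the upper bound, give all coordinates a common value $t$. If $L\le\ln^2n$, take $t=L^{-1}\ln(n/\ln^3n)$. The exponential terms of $F$ total at most $Ln/\ln n$. Since $g\le1/t$ on $[t,\tau]$,

$$\alpha(t)-\alpha(\tau)\le(n+1)(\tau-t)/t=O(n\ln\ln n/\ln n).$$

If $L>\ln^2n$, take $t=-1/\ln n$. The exponential terms then total at most $L\ln n$, and $\alpha(t)-\alpha(\tau)\le2n/\ln n$. ∎

A wire thus stores $\log n-\log\ln n+O_\ell(1)$ bits when $\ell$ is fixed, and $\log(n/(e\ln2))+o(1)$ bits when $\ell/\ln n\to\infty$. The gain per wire from stacking levels off at a height of order $\ln n$.

### C. Tall Stacks

Because the error in Theorem 14 is linear in the number of layers, we may let $\ell\to\infty$ first.

**Corollary 18.** For each $n$ the limit below exists, and as $n\to\infty$,

$$\lim_{\ell\to\infty}\frac{\ln T_\ell(n)}{\ell}=n\ln\frac{n}{e\ln2}+\sqrt{\frac{2n}{\ln2}}+\frac1{4\ln2}-\frac74+\ln\frac{2}{\sqrt{1-\ln2}}+O(n^{-1/4}).$$

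*Proof:* The limit exists because $\ln T_\ell(n)$ is superadditive in $L=\ell+1$ and is at most $\ell n^2$. Write $\alpha=\alpha_n$, and let $\tau<0$ minimize $H(t)=\alpha(t)+e^{2t}/(1-e^t)$. Put

$$\lambda=-\alpha'(0)=\frac{n+1}{2\ln2}-1,\qquad \mu=\alpha''(0)=\frac{(n+1)(1-\ln2)}{4\ln^22}.$$

The equation $H'(\tau)=0$ reads $\lambda+O(n|\tau|)=\tau^{-2}+O(1)$, where the left side is at least $\lambda$. So $\tau=-\lambda^{-1/2}+O(1/n)$. Since $e^{2t}/(1-e^t)=-1/t-3/2+O(|t|)$,

$$H(\tau)=\alpha(0)+2\sqrt\lambda+\frac{\mu}{2\lambda}-\frac32+O(n^{-1/2}). \tag{19}$$

Now fix $n$ and let $L\to\infty$. At $\tau\mathbf 1=(\tau,\dots,\tau)$ we have $F=LH(\tau)+O_n(1)$. The partial derivatives of $F$ there differ from $H'(\tau)=0$ only through intervals that would cross an end of the stack. They are therefore negative, with sum $O_n(1)$.

Put $d_i=t_i^*-\tau$. Since $\alpha'(t_i^*)<0$, each $d_i$ is bounded above by $O_n(1)$. Convexity and Lemma 4(c) give

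$$0\ge F(\mathbf t^*)-F(\tau\mathbf 1)\ge\alpha''(\tau)\sum_i\big(e^{-|d_i|}-1+|d_i|\big)-O_n(1).$$

Hence $F(\mathbf t^*)/L\to H(\tau)$, and the average of $|d_i|$ tends to 0 by Jensen's inequality.

It remains to estimate the determinant. For the rest of this proof, $a_i,b_i,c_i,s_i,p_i$ denote the quantities of Lemma 11 along $\mathbf t^*$. Thus $\det\nabla^2F=\prod_i(a_i+b_i+c_i)$, and $s_i=c_i=0$ for $i=0$ and $i=L$.

The functions $\alpha$, $\alpha''$ and $\ln\alpha''$ are Lipschitz, so their averages over the $t_i^*$ tend to their values at $\tau$. The average of $b_i$ equals $(F(\mathbf t^*)-\sum_i\alpha(t_i^*))/L$, and so tends to $H(\tau)-\alpha(\tau)=O(\sqrt n)$.

By (14), $\sum_iq_is_i=\sum_ib_i$. Taking $v=pc/(a+c)$ in (8) also gives

$$c_{i+1}\le q_is_i+b_i+c_i-\frac{c_i^2}{a_i+c_i}.$$

Therefore $\sum_ic_i^2/(a_i+c_i)\le2\sum_ib_i$. Since $a_i+c_i=O(n)$, the average of $c_i$ is eventually $O(n^{3/4})$.

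Bound $\ln(a_i+b_i+c_i)$ below by $\ln a_i$, and bound its average above by Jensen's inequality. Every limit point of $L^{-1}\ln\det\nabla^2F$ is then $\ln\mu+O(n^{-1/4})$. By Theorem 14, the required limit is $H(\tau)-\frac12\ln(2\pi\mu)+O(n^{-1/4})$. Equation (19) and Stirling's formula finish the proof. ∎

## VI. Conclusions and Future Work

Formula (7) gives the capacity of every ideal selector-free multi-layer crossbar to within a bounded number of bits per layer. The error per layer vanishes as the layers widen, with no condition on their relative sizes.

We have not computed the constant $C$, and an explicit value would turn the estimate into a design guarantee for small arrays. It would also be useful to find low-complexity encoders that capture the lower-order terms of Section V. Finite resistance ratios and partially grounded arrays lie outside the model treated here.

## Appendix A: Proof of Lemma 3

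If the mean of a sum of independent Bernoulli variables is an integer, it is a mode [14]. This extends to a Poisson summand by approximating it with binomials of the same mean. As in [15], add to $\xi+\xi'$ an independent uniform variable on $[-\frac12,\frac12]$. The result has variance $V+\frac1{12}$ and density at most $\mathbb P(\mathcal E)$. Any such density has variance at least $1/(12\,\mathbb P(\mathcal E)^2)$, which proves the first claim.

Since $\xi=-\xi'$ on $\mathcal E$, we may assume $\sigma^2\le V/2$. If $V\le1$, then $\mathbb P(\mathcal E)\ge1/4$ and $\sigma^2\le\varepsilon$. Also $\mathbb E|\xi-\mathbb E\xi|\le2\sigma^2$, by the triangle inequality over the summands. All the claims follow in this case.

Let $V>1$. Let $\chi$ and $\tilde\chi$ be the characteristic functions of $\xi-\mathbb E\xi$ and $\xi'-\mathbb E\xi'$. Then

$$M_k:=\mathbb E\big[(\xi-\mathbb E\xi)^k\mathbf 1_{\mathcal E}\big]=\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm i^{-k}\chi^{(k)}(\theta)\,\tilde\chi(\theta)\,d\theta .$$

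The characteristic function of a Bernoulli sum with variance $v$ has modulus at most $e^{-v(1-\cos\theta)}\le e^{-v\theta^2/5}$ on $[-\pi,\pi]$. Also $|\chi'|\le\sigma^2|\theta|$ and $|\chi''|\le\sigma^2$. So the range $|\theta|>1$ contributes $O(e^{-V/10})$ to $M_0$, and $O(\sigma^2e^{-V/10})$ to $M_1$ and $M_2$.

For $|\theta|\le1$, the derivatives of $\ln\chi$ of orders 2 to 4 are $O(\sigma^2)$, as one checks summand by summand. Those of $\ln\tilde\chi$ are $O(V)$. Put $\Phi=\chi\tilde\chi$ and $v_k=\mathrm i^{-k}\chi^{(k)}/\chi$, so that $v_2=v_1^2-(\ln\chi)''$. Taylor expansion gives

$$\begin{aligned}\operatorname{Re}\Phi&=e^{-V\theta^2/2}+O\big((V\theta^4+V^2\theta^6)e^{-V\theta^2/5}\big),&\operatorname{Im}\Phi&=O\big(V|\theta|^3e^{-V\theta^2/5}\big),\\ \operatorname{Re}v_1&=O(\sigma^2\theta^2),&\operatorname{Im}v_1&=\sigma^2\theta+O(\sigma^2|\theta|^3),\\ \operatorname{Re}v_2&=\sigma^2-\sigma^4\theta^2+O(\sigma^2\theta^2+\sigma^4\theta^4),&\operatorname{Im}v_2&=O(\sigma^2|\theta|+\sigma^4|\theta|^3).\end{aligned}$$

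Integrate $\operatorname{Re}(v_k\Phi)$, using $\int|\theta|^je^{-V\theta^2/5}d\theta=O_j(V^{-(j+1)/2})$. For $k=0,1,2$ respectively, $\sqrt{2\pi V}M_k$ equals

$$1+O(1/V),\qquad O(\sigma^2/V),\qquad \sigma^2-\sigma^4/V+O(\sigma^2/V).$$

By the first claim, $\sqrt VM_0=\Omega(1)$. The remaining claims follow, since the conditional mean is $\mathbb E\xi+M_1/M_0$ and the conditional variance is $M_2/M_0-(M_1/M_0)^2$. ∎

## Appendix B: Proof of Lemma 4

The arguments for (a) and (b) are the classical ones for ordered set partitions.

(a) The recurrence $A_{n+1,k}=(k+1)A_{n,k}+kA_{n,k-1}$ says that $A_{n+1}=(1+w)(wA_n)'$. By Rolle's theorem and induction, $A_n$ has $n$ zeros in $[-1,0)$.

(b) We have $\sum_nA_n(1/y)v^n/n!=ye^v/(1+y-e^v)$. This function has residue $-y$ at each pole $v=x+2\pi\mathrm ij$, and is bounded away from its poles. For $n\ge1$, the residue theorem gives

$$A_n(e^{-t})=e^{\alpha_n(t)}\Big(1+\sum_{j\ne0}\omega_j^{n+1}\Big),\qquad \omega_j=\frac{x}{x+2\pi\mathrm ij}.$$

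If $x\le30\ln n$, then $\sum_{j\ne0}|\omega_j|^{n+1}\le x^2|\omega_1|^{n-1}\le e^{-\Omega(n/\ln^2n)}$. Also $d\omega_j/dt=g\omega_j(1-\omega_j)$, and $g$ and $g'=-\beta$ are bounded. Two differentiations therefore cost only a factor $O(n^2)$.

(c) For fixed $t$, the same argument shows that the third derivative of $\ln A_n(e^{-t})-\alpha_n(t)$ tends to 0 as $n\to\infty$. By (a) and Section II-B, the third derivative of $\ln A_n(e^{-t})$ is at most its second derivative in absolute value. Dividing by $n+1$ and letting $n\to\infty$ gives $|\beta'|\le\beta$. By (3), this proves (c) for every $n$. ∎

## Appendix C: Proof of Lemma 13

Constants here may depend on $M$. A star denotes a quantity of Lemma 11 at the minimizer of $G_i$. Thus $y^*=y_ie^{\Delta_i}$, $z^*=z_ie^{\Delta_i}=y^*+b^*$, $V^*=G_i''(t_i+\Delta_i)$, and $\kappa^*=b^*+s^*=-\alpha_{n_i}'(t_i+\Delta_i)$.

*Upper bounds.* The mean of $X_i$ tends to 0 as $y_i\to\infty$. To bound $y_i$, it is therefore enough to bound $\kappa_i$ below when $y_i\ge4M$.

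If $i\ge1$, marking the block of a fixed wire in layer $i-1$ shows that $U_{i,1}\ge U_{i,0}$. As $z_i\ge1$, we get $\mathbb P(S_i=0)\le1/2$, and so $\kappa_i\ge s_i\ge1/2$. If $i=0$, then $z_1=b_0/y_0\le1/4$, so $s_1=\kappa_1-b_1\ge1/4$. But $s_1\le\mathbb E[X_0\mid\mathcal E_0]\le\kappa_0/P_0\le4\sqrt M\kappa_0$. In both cases we obtain $y_i=O(1)$.

Since $\kappa^*\ge0$, (3) gives $y^*=O(1)$. Hence $z_i$, $z^*$ and $V^*\le a^*+\kappa^*$ are all $O(1)$. It remains to bound $|\Delta_i|$ above and $V^*$ below.

*Case 1: $n_{i-1}$ exceeds a sufficiently large constant $M'=M'(M)$.* Here $o(1)$ refers to $n_{i-1}\to\infty$ with $M$ fixed, and the subscript $-$ denotes layer $i-1$. By Lemma 9,

$$z_i\Big(y_-+\frac{s_-}{1+z_i}\Big)=b_-+p_-s_-=O(1).$$

Since $b_-+s_-\ge n_{i-1}/(1+y_-)$ and $b_-=O(1)$, we have $y_-+s_-\to\infty$. Therefore $z_i$, $y_i$, $b_i$ and $p_-$ are all $o(1)$. By (12) and (3), both $s_i$ and $-\alpha_{n_i}'(t_i)$ equal $n_i+o(1)$.

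Lemma 3, applied as in the proof of Lemma 9, gives

$$s_i=b_-+O(b_-/V_-)+p_-\big(s_-+O(1)\big)=b_-+p_-s_-+o(1).$$

By (14) and (16) for layer $i-1$,

$$D\phi_i(z_i)=b_-^*+p_-s_-^*=b_-+p_-s_-+o(1)=n_i+o(1).$$

Hence $G_i'(t_i)=o(1)$. Also, by (14) and (10),

$$G_i''(t_i)\ge D^2\phi_i(z_i)\ge\tfrac12p_-s_-^*+\tfrac12\min(a_-^*,b_-^*).$$

One of $p_-s_-^*$ and $b_-^*$ is at least $1/3$. If it is $b_-^*$, then $y_-=b_-/z_i\ge1$, so $a_-^*\ge1$ by (13), (15) and (16). Either way $G_i''(t_i)\ge1/6$. Since $G_i''(t_i)(1-e^{-|\Delta_i|})\le|G_i'(t_i)|$, we conclude that $\Delta_i=o(1)$ and $V^*\ge1/7$.

*Case 2: $n_{i-1}\le M'$.* If $i\ge1$, the upper bounds above apply to layer $i-1$ with $M'$ in place of $M$. Thus

$$s_i\le\frac{b_-+p_-s_-}{P_-}\le4\sqrt{M'}\,z_i(y_-+M')=O(z_i).$$

Likewise, (14) gives $D\phi_i(z)\le z(e^t+M')=O(z)$ for every $z$, because the minimizer $t$ of $G_{i-1,z}$ satisfies $\alpha_{n_{i-1}}'(t)\le0$. Both conclusions are trivial for $i=0$.

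It follows that $\kappa_i=O(z_i)$ and $\kappa^*=O(z^*)$. On the other hand, $z_i\le1$ implies $\kappa_i\ge1/2$ by (12), and $z^*\le1$ implies $\kappa^*\ge1/\ln2-1$ by (3). So $z_i$ and $z^*$ are bounded away from 0, and $\Delta_i=\ln(z^*/z_i)=O(1)$. Finally, $a^*=\Omega(y^*)$ by (3), so $V^*\ge a^*+b^*=\Omega(z^*)=\Omega(1)$. ∎

## Appendix D: Proof of Theorem 15

By Lemma 7, applied to both outer layers,

$$\frac{T(N,n,n,N)}{(n+1)^{2N}}=\big(1+O(1/n)\big)\lim_{N'\to\infty}\frac{T(N',n,n,N')}{(n+1)^{2N'}}.$$

Partitions in which fewer than $n$ non-singleton blocks meet one of the outer layers number $O_n(n^{N'}(n+1)^{N'})$. Every other partition induces a partial matching between the inner layers, and each matching arises $A_{N',n}^2$ times. The limit is therefore the number of partial matchings. By Perron's expansion of the Laguerre polynomials (see [16] and [13, A002720]), this number is

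$$\sum_s\binom ns^2s!=J_n\Big(1+\frac{31}{48\sqrt n}+O(1/n)\Big),\qquad J_n=\frac{n!\,e^{2\sqrt n-1/2}}{2\sqrt\pi\,n^{1/4}}. \tag{20}$$

The device is balanced. To compute $\hat T$, use the variables $t_0$, $t_3$, $v=t_0+t_1$ and $w=t_2+t_3$. This change is unimodular, so it preserves the Hessian determinant. Let

$$F_0=2\ln n!+e^v+e^w+e^{v+w}-n(v+w)+\sum_{j\in\{0,3\}}\big[\ln N!+(n+1)t_j-(N+1)\ln t_j\big].$$

Its minimizer has $t_0=t_3=(N+1)/(n+1)$ and $e^v=e^w=r$, where $r+r^2=n$.

Within unit distance of this point, $e^{t_0}$ and $e^{t_3}$ have order $n^3$, while $e^{t_1}$ and $e^{t_2}$ have order $n^{-5/2}$. There $F-F_0$ and its first two derivatives are $O(n^{-3/2})$. Moreover, the eigenvalues of $\nabla^2F_0$ are $\Omega(\sqrt n)$, and the third derivatives of $F_0$ are $O(n)$. The minimizers of $F$ and $F_0$ therefore differ by $O(n^{-2})$, and replacing $F$ by $F_0$ changes (7) by a factor $1+O(1/n)$.

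By Stirling's formula, each of $t_0$ and $t_3$ then contributes a factor $(n+1)^N(1+O(1/N))$. The pair $(v,w)$ contributes

$$\frac{n!^2\,e^{n+r}}{2\pi\,r^{2n+1}(4n+1)^{1/4}}=J_n\Big(1+\frac{28}{48\sqrt n}+O(1/n)\Big).$$

Here we used

$$r=\sqrt n-\frac12+\frac1{8\sqrt n}+O(n^{-3/2}),\qquad \ln\frac{\sqrt n}{r}=\frac1{2\sqrt n}-\frac1{48n^{3/2}}+O(n^{-5/2}).$$

Comparison with (20) gives the coefficient $3/48=1/16$. ∎

## References

[1] P. P. Sotiriadis, "Information capacity of nanowire crossbar switching networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, 2006.

[2] H.-K. Ju and S. Seo, "Enumeration of (0,1)-matrices avoiding some 2×2 matrices," *Discrete Math.*, vol. 312, pp. 2473–2481, 2012.

[3] A. Knopfmacher and M. E. Mays, "Graph compositions I: Basic enumeration," arXiv:math/0002056.

[4] Y. Cassuto, S. Kvatinsky, and E. Yaakobi, "Information-theoretic sneak-path mitigation in memristor crossbar arrays," *IEEE Trans. Inf. Theory*, vol. 62, no. 9, 2016.

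[5] S. K. Kırgeç, Y. A. Bıyıkoğlu, and A. Hareedy, "Current should not sneak: Constrained codes for reliable memristor crossbar arrays," arXiv:2607.15929.

[6] S. E. Rumsey, S. C. Draper, and F. R. Kschischang, "Information density in multi-layer resistive memories," arXiv:2202.06367.

[7] A. Barvinok and J. Hartigan, "Maximum entropy Gaussian approximation for the number of integer points and volumes of polytopes," arXiv:0903.5223.

[8] L. Gurvits, "Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all," *Electron. J. Combin.*, vol. 15, R66, 2008.

[9] P. Brändén, J. Leake, and I. Pak, "Lower bounds for contingency tables via Lorentzian polynomials," arXiv:2008.05907.

[10] J. Leake and M. Mohammadi Yekta, "New bounds for integer flows and Verma modules, via denormalized Lorentzian Laurent series," arXiv:2605.15136.

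[11] L. H. Harper, "Stirling behavior is asymptotically normal," *Ann. Math. Statist.*, vol. 38, pp. 410–414, 1967.

[12] D. G. Wagner, "Multivariate stable polynomials: Theory and applications," *Bull. Amer. Math. Soc.*, vol. 48, pp. 53–84, 2011.

[13] OEIS Foundation, *The On-Line Encyclopedia of Integer Sequences*, entries A002720 and A014235.

[14] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, pp. 1317–1321, 1964.

[15] S. G. Bobkov, A. Marsiglietti, and J. Melbourne, "Concentration functions and entropy bounds for discrete log-concave distributions," *Combin. Probab. Comput.*, vol. 31, 2022.

[16] D. Borwein, J. M. Borwein, and R. E. Crandall, "Effective Laguerre asymptotics," *SIAM J. Numer. Anal.*, vol. 46, no. 6, 2008.
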